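# Second-Order Space Bounds for Multiplicative Factorization of Multi-Valued NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multiplicative Factorization (MF) lets standard inference algorithms exploit a Non-Impeding Noisy-AND (NIN-AND) Tree (NAT) model. Suppose that the effect and its $n$ causes have $\eta\ge2$ active values each. The exact MF of Xiang and Jin then takes $O(n\eta(6\eta+3^\eta))$ space. We ask how many table entries an exact MF needs. Let $\tau$ be the number of gates that have a cause as an input. For $\eta$ in an explicit set of integers of density one, we give every NAT model an exact MF with $n\eta^2+(2n+\tau)\eta+O(n\eta/\log\eta+\eta\log\eta)$ entries. For other $\eta$, the bound holds with $3n$ in place of $2n$. We also prove that, for every NAT topology and almost all parameter values, every exact MF has at least $n\eta^2+(2n+\tau-2)\eta-2n$ entries, whatever its graph and auxiliary variables. For such parameters, the minimum is therefore $n\eta^2+(2n+\tau)\eta+o(n\eta)$ when $\eta\to\infty$ within that set and $n/\log\eta\to\infty$.

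## 1 Introduction

A NAT model specifies a Conditional Probability Table (CPT) of a Bayesian Network (BN) by a tree of gates and a few probabilities per cause (Xiang 2012). When all variables have $\eta$ active values, it has $n\eta^2$ parameters. To be used in inference, it must be rewritten as a product of small tables whose auxiliary variables are summed out.

Takikawa and D'Ambrosio (1999) introduced such an MF for noisy-MAX. Díez and Galán (2003) gave one with a single auxiliary variable. Vomlel (2002) and Savicky and Vomlel (2007) studied how few values a single auxiliary variable can have. For multi-valued NAT models, Xiang and Jin (2016, Theorem 3 and Sec. 9; see also 2017) obtained an exact MF of size $O(n\eta(6\eta+3^\eta))$. Xiang and Loker (2018; 2022) removed the exponential term by converting the model into a BN segment. Its deterministic tables involve three variables each, so it takes $O(n\eta^3)$ space. This is the best published bound that we know.

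We bound the minimum size over all exact MFs from both sides. The bounds depend on the topology only through the number $\tau$ of gates that have a cause as an input.

| Result | Number of entries | Condition |
|---|---|---|
| Xiang and Jin | $O(n\eta(6\eta+3^\eta))$ | |
| Xiang and Loker | $O(n\eta^3)$ | |
| Theorem 1 | $\le n\eta^2+(2n+\tau)\eta+E$ | splittable $\eta$ |
| Theorem 1 | $\le n\eta^2+(3n+\tau)\eta+E$ | any $\eta\ge2$ |
| Theorem 2 | $\ge n\eta^2+(2n+\tau-2)\eta-2n$ | generic model, any $\eta\ge2$ |

Here $E=O(n\eta/\log\eta+\eta\log\eta)$. Almost all $\eta$ are splittable and almost all models are generic, in the senses defined in Sec. 2. Under both conditions, the bounds agree in the leading term and in the term of order $n\eta$, provided that $\eta$ and $n/\log\eta$ tend to infinity.

Sec. 2 fixes definitions and Sec. 3 explains the obstacles. Secs. 4 to 6 build the MF and prove its soundness and size. Sec. 7 proves the lower bound. Sec. 8 treats Junction Trees (JTs).

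## 2 Background

The effect $e$ has values $e^0,\dots,e^\eta$. Each of the causes $c_1,\dots,c_n$ $(n\ge2)$ has values $0,\dots,m$, where $0$ is inactive. The parameters are the single-causal probabilities
$$\theta_{i,a,k}=P(e\ge e^k\mid c_i=a,\ \text{other causes }0),\qquad 1\le a\le m,\ 1\le k\le\eta .$$

A NAT is a tree of *direct* and *dual* gates in which each cause is an input exactly once. Each gate has at least two inputs, so there are fewer than $n$ gates. Adjacent gates have different types. The *leaf gate* $\ell$ outputs the effect. We call a gate an *entry gate* if at least one of its inputs is a cause. The number of entry gates is $\tau$, where $1\le\tau\le n-1$.

Let $v$ be a cause or a gate, and let $c$ be a configuration of the causes. Put $Z_v(c)=1$ if all causes under $v$ are inactive. Otherwise, put $Z_v(c)=0$ and call $v$ *active*. For $1\le k\le\eta$, define $F_{v,k}(c)$ as follows.

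- If $v$ is not active, $F_{v,k}=0$.
- For a cause $c_i$ with value $a>0$, it is $\theta_{i,a,k}$.
- For an active direct gate $g$, $F_{g,k}$ is the product of $F_{v,k}$ over its active inputs $v$.
- For an active dual gate $g$, $1-F_{g,k}$ is the product of $1-F_{v,k}$ over its active inputs $v$.

The CPT is given by $P(e\ge e^k\mid c)=F_{\ell,k}(c)$.

A *potential* is a real table over finitely many finite-valued variables. The *Marginalized Potential Product* (MPP) of a set of potentials is their product with the auxiliary variables summed out. An *exact MF* of a function is a finite set of potentials whose MPP is that function. Its *size* is the total number of entries, zeros included. The graph is unrestricted, so all the representations in Sec. 1 are exact MFs of the CPT. Replacing a potential by an exact MF of it, with fresh auxiliary variables, preserves the MPP.

A model is *generic* if its parameters are algebraically independent over $\mathbb Q$. This excludes a set of measure zero. We call $\eta$ *splittable* if $\eta+1=d_1d_2$ for integers with $\ln^2(\eta+1)\le d_1\le d_2$.

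**Lemma 1** *The splittable integers have density one.*

*Proof.* Let $N=\eta+1$ be large, let $L=\ln^2N$, and let $p$ be the largest prime factor of $N$. If $p<L$, multiply prime factors of $N$ until the product first reaches $L$. This gives a divisor $d_1$ with $L\le d_1\le L^2\le\sqrt N$. If $L\le p\le N/L$, take $d_1=\min(p,N/p)$.

In the remaining case, $N=jp$ with $j<L$. By Chebyshev's bound $\pi(y)=O(y/\log y)$ on the number of primes, there are at most
$$\sum_{j<\ln^2X}\pi(X/j)=O(X\log\log X/\log X)$$
such $N\le X$. ∎

All constants in $O(\cdot)$ are absolute.

## 3 Technical Issues

To control the term of order $n\eta$, a construction may waste only $o(\eta)$ entries per cause. A table linking two gates through variables with about $\eta$ values is far too large. Even one unnecessary column in the table of a cause is too much. We therefore express the links by Boolean circuits and address tables by digits. We then remove one column from the table of each cause, at the price of one vector per entry gate. This is where $\tau$ arises.

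For the lower bound, counting parameters gives only $n\eta^2$. An arbitrary MF may spread the parameters of one cause over many tables, or mix several causes in one table. We must show that about $(2n+\tau)\eta$ further entries are needed however this is done. To do so, we deform a given MF repeatedly. Each deformation exposes another degree of freedom among its entries.

## 4 A Base MF of NAT Models

We first extend the noisy-MAX factorization of Díez and Galán (2003) to NATs. Like Xiang and Jin (2016), we use an extra auxiliary value for the case where all causes are inactive. This section holds for any $m$.

Put $z=\eta+1$. For an input $v$ of a gate $g$, define
$$r_{v,0}=1,\qquad r_{v,z}=Z_v,\qquad r_{v,k}=\begin{cases}F_{v,k}+Z_v& g\text{ direct},\\ 1-F_{v,k}& g\text{ dual},\end{cases}\qquad(1\le k\le\eta).$$
We write $r_{i,x}$ when $v=c_i$. Let $R_{g,x}=\prod_v r_{v,x}$, where the product is over the inputs of $g$. Then $R_{g,0}=1$ and $R_{g,z}=Z_g$. An input that is not active contributes the factor 1. Hence $R_{g,k}=F_{g,k}+Z_g$ if $g$ is direct, and $R_{g,k}=1-F_{g,k}$ if $g$ is dual.

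If a gate $h$ feeds $g$, their types differ, and so
$$r_{h,0}=R_{h,0},\qquad r_{h,z}=R_{h,z},\qquad r_{h,k}=R_{h,0}+R_{h,z}-R_{h,k}.\tag{1}$$

Give each gate $g$ an auxiliary variable $x_g\in\{0,\dots,z\}$. A cause input $c_i$ of $g$ gets the potential $r_{i,x_g}(c_i)$. A gate input $h$ of $g$ gets the potential in Table 1.

Table 1: The link potential $M(x_g,x_h)$

| $(x_g,x_h)$ | $M$ |
|---|---|
| $x_g\in\{0,z\},\ x_h=x_g$ | $1$ |
| $1\le x_g\le\eta,\ x_h\in\{0,z\}$ | $1$ |
| $1\le x_g\le\eta,\ x_h=x_g$ | $-1$ |
| otherwise | $0$ |

Taking differences of cumulative probabilities gives Table 2. The effect potential $M_e(e^j,x_\ell)\in\{0,\pm1\}$ is the coefficient of $R_{\ell,x_\ell}$ in row $j$.

Table 2: $P(e^j\mid c)$ in terms of $R_x=R_{\ell,x}(c)$

| | direct leaf gate | dual leaf gate |
|---|---|---|
| $j=0$ | $R_0-R_1+R_z$ | $R_1$ |
| $1\le j<\eta$ | $R_j-R_{j+1}$ | $R_{j+1}-R_j$ |
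| $j=\eta$ | $R_\eta-R_z$ | $R_0-R_\eta$ |

We call these potentials the *base MF*.

**Lemma 2** *The base MF is exact.*

*Proof.* By (1), $\sum_yM(x,y)R_{h,y}=r_{h,x}$. By induction, multiplying the potentials under $g$ and summing out their auxiliary variables other than $x_g$ gives $R_{g,x_g}$. Apply Table 2 at $g=\ell$. ∎

## 5 Potentials over Digits

The next two lemmas shrink potentials. To avoid confusion with NIN-AND gates, we call the gates of a Boolean circuit *operations*. Each has at most two inputs. The first lemma is the usual encoding of a circuit by constraints (Tseitin 1968).

**Lemma 3** *If a function from bit strings to $\{0,\pm1\}$ is computed by a circuit with $s$ operations, it has an exact MF of size at most $8s+4$.*

*Proof.* Give each operation a binary auxiliary variable and a 0/1 potential that enforces its truth table. For each input, exactly one assignment survives. A potential on the two output bits supplies the value. ∎

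**Lemma 4** *Let $K(u,y)$ be a table with $\rho$ rows, indexed by a variable $u$, and $N\ge2$ columns, indexed by $y=0,\dots,N-1$. Regard $K$ as a function of $u$ and the $\lceil\log_2N\rceil$ bits of $y$, equal to 0 when $y\ge N$.*

*(i) If $N\le d_1d_2$ and $d_1\le d_2\le N$, then $K$ has an exact MF of size $\rho d_1d_2+O(d_2\log N)$.*

*(ii) If column 0 is a nonzero constant, then $K$ has an exact MF of size $\rho(N+1)+O(\sqrt N\log N)$.*

*Proof.* (i) Introduce variables $y_1\in\{0,\dots,d_1-1\}$ and $y_2\in\{0,\dots,d_2-1\}$, and the potential $K(u,d_2y_1+y_2)$. Give each bit of $y_1$ and $y_2$ its own variable, tied to $y_1$ or $y_2$ by a 0/1 potential with at most $2d_2$ entries. By Lemma 3, the condition $y=d_2y_1+y_2$ can be enforced on the bits with $O(\log^2N)$ entries. As $d_2\ge\sqrt N$, the bound follows.

(ii) Put $d_2=\lceil\sqrt N\rceil$ and $d_1=\lfloor N/d_2\rfloor$. Store the first $d_1d_2$ columns as in (i). A second potential stores the remaining columns and a copy of column 0. Its column variable has at most $d_2$ values and is tied to its bits in the same way. The two potentials hold $N+1$ columns in total.

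A circuit with $O(\log^2N)$ operations rejects $y\ge N$. Otherwise, it makes the first potential that holds column $y$ read that column, and makes the other read column 0. Divide one potential by the constant in column 0. ∎

We also use the theorem of Lupanov (1958): every Boolean function of $L$ bits has a circuit with $O(2^L/L)$ operations.

## 6 Soundness and Space Complexity

From here to the end of Sec. 7, we assume $m=\eta\ge2$. Equal domain sizes are also assumed in the space analysis of Xiang and Jin (2016).

The potential of $c_i$ has $\eta+2$ columns $r_{i,0},\dots,r_{i,z}$ in $\mathbb R^{\eta+1}$. They therefore satisfy a nontrivial relation
$$\sum_x\alpha_{i,x}\,r_{i,x}=0 .$$
Storing the coefficients would cost as much as the column they replace. Instead, we absorb them into the columns, as in the classical normalization of a projective frame. The corrections for all causes of one gate can then be multiplied into a single vector.

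Let $x_i^*$ be the largest $x$ with $\alpha_{i,x}\ne0$. It is positive, because $r_{i,0}\neq0$. Let $J_i$ be the set of the other $x$ with $\alpha_{i,x}\ne0$. Put $\sigma_{i,x}=\alpha_{i,x}$ if this is nonzero, and $\sigma_{i,x}=1$ otherwise. The scaled columns $\tilde r_{i,x}=\sigma_{i,x}r_{i,x}$ satisfy
$$\tilde r_{i,x_i^*}=-\sum_{x\in J_i}\tilde r_{i,x}.$$

Let $K_i(c_i,y)$ be the square table that lists, in order, the scaled columns other than $x_i^*$. Column $x$ has position $\mathrm{pos}(x)=x$ if $x<x_i^*$, and $\mathrm{pos}(x)=x-1$ if $x>x_i^*$. Define $W_i$ by Table 3.

Table 3: The selection potential $W_i(x,y)$

| $(x,y)$ | $W_i$ |
|---|---|
| $x\ne x_i^*,\ y=\mathrm{pos}(x)$ | $1$ |
| $x=x_i^*,\ y\in\mathrm{pos}(J_i)$ | $-1$ |
| otherwise | $0$ |

Then $\tilde r_{i,x}(c_i)=\sum_yW_i(x,y)K_i(c_i,y)$ for every $x$. For an entry gate $g$, let $S_g(x)=\prod_i\sigma_{i,x}^{-1}$. Here and in (2), $i$ ranges over the cause inputs of $g$. We obtain
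$$\prod_i r_{i,x}(c_i)=S_g(x)\prod_i\sum_{y_i}W_i(x,y_i)\,K_i(c_i,y_i).\tag{2}$$

**Theorem 1** *Let $m=\eta\ge2$. If $\eta$ is splittable, every NAT model with $n$ causes and $\tau$ entry gates has an exact MF of size at most*
$$n\eta^2+(2n+\tau)\eta+O(n\eta/\log\eta+\eta\log\eta).$$
*For any other $\eta$, the same holds with $3n$ in place of $2n$.*

*Proof.* Substitute (2) into the base MF. Replace each $x_g$ and each $y_i$ by its bits, and extend the potentials by zero to unused codes. Add a variable for each bit of the index of $e$, tied to $e$ by a 0/1 potential, and let $M_e$ read these bits. By Lemma 2, the result is exact. The ties to $e$ take $O(\eta\log\eta)$ entries. We replace each of the other potentials by an exact MF of it.

[**$M$ and $M_e$**] Each is computed by a bounded number of comparisons and increments of $O(\log\eta)$-bit numbers. By Lemma 3, they take $O(n\log\eta)$ entries in total.

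[**$W_i$**] Besides comparisons and an increment, it needs a test for $y\in\mathrm{pos}(J_i)$. This is a Boolean function of $\lceil\log_2(\eta+1)\rceil$ bits. By Lupanov's theorem and Lemma 3, $W_i$ takes $O(\eta/\log\eta)$ entries.

[**$S_g$**] Apply Lemma 4(i) with $\rho=1$ and $d_1=d_2=\lceil\sqrt{\eta+2}\rceil$. Each of the $\tau$ vectors takes $\eta+O(\sqrt\eta\log\eta)$ entries.

[**$K_i$**] If $\eta$ is splittable, apply Lemma 4(i) with $d_1d_2=\eta+1$ and $d_2\le(\eta+1)/\ln^2(\eta+1)$. It gives $(\eta+1)^2+O(\eta/\log\eta)$ entries. Otherwise, note that column 0 of $K_i$ is the nonzero constant $\sigma_{i,0}$. Lemma 4(ii) gives $(\eta+1)(\eta+2)+O(\sqrt\eta\log\eta)$ entries.

Adding these sizes proves both bounds. ∎

The theorem does not assume genericity. The circuit for $W_i$, and hence the graph, may depend on the parameters.

## 7 Lower Bound on Space

We bound size by transcendence degree, a method that goes back to Motzkin and Belaga (see Bürgisser, Clausen, and Shokrollahi 1997, Ch. 5). Counting changes of tables that leave their product intact is also standard for tensor networks (Bernardi, De Lazzari, and Gesmundo 2023). The deformations and identities below are specific to NATs.

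Fix a generic model. Its parameters are distinct and lie in $(0,1)$. Moreover,
$$r_{i,0},\dots,r_{i,\eta}\ \text{ is a basis of }\mathbb R^{\eta+1}.\tag{3}$$
Indeed, the vectors $r_{i,0}-r_{i,k}$ vanish at $c_i=0$, while $r_{i,0}$ does not. On the active values, they form the matrix $(\theta_{i,a,k})_{a,k}$ or $(1-\theta_{i,a,k})_{a,k}$, which is nonsingular by genericity.

Fix an exact MF and list its entries as a vector $w$. We will vary the entries while keeping the variables of each potential. For an entry vector $w'$, let $\mathrm{td}(w')$ be the transcendence degree of $\mathbb Q(w')$ over $\mathbb Q$. It is at most the size of the MF. If $\Phi$ is the MPP at $w'$, put
$$q_k(c)=\sum_{j\ge k}\Phi(e^j,c)\Big/\sum_{j\ge0}\Phi(e^j,c).$$
This is a rational function of the entries, with rational coefficients. We call its value *correct* if it is defined and equals $P(e\ge e^k\mid c)$.

**Lemma 5** *Let $w(t)$ be an entry vector whose coordinates are real polynomials in $t$. Let $H$ be a rational function of the entries over $\mathbb Q$. Suppose that $H$ is defined and zero at $w(0)$, and is defined and nonzero at some $w(t_1)$. Then $\mathrm{td}(w(t))\ge\mathrm{td}(w(0))+1$ for some real $t$.*

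*Proof.* Take $t$ transcendental over the field generated by the coefficients of the curve. A polynomial over $\mathbb Q$ that vanishes at $w(t)$ vanishes on the whole curve, and so at $w(0)$. The numerator of $H$ vanishes at $w(0)$ but not at $w(t)$. Hence the domain $\mathbb Q[w(0)]$ is a quotient of the finitely generated domain $\mathbb Q[w(t)]$ by a nonzero prime ideal. Its transcendence degree is therefore smaller. ∎

Let $\mathbf 1$ be the configuration in which all causes have value 1. Let $\mathbf 1_j$ be obtained from it by setting $c_j=0$.

**Lemma 6** *Let $g$ be a gate other than a dual leaf gate, let $c_i$ be an input of $g$, and let $1\le k\le\eta$.*

*(i) With the other causes at 1, $P(e\ge e^k\mid c)=A+B\,r_{i,k}(c_i)$ for constants $A$ and $B\ne0$.*

*(ii) There is a rational expression $H$ over $\mathbb Q$ in the values $q_k(c)$ for $c\in\{1,2\}^n$, and $q_k(\mathbf 1_j)$ for cause inputs $c_j$ of $g$, with the following property. It is zero if all these values are correct, and nonzero if $q_k(\mathbf 1_i)$ alone is changed.*

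*Proof.* Put $\rho_v=r_{v,k}(\mathbf 1)\in(0,1)$. For any gate $h$, suppose that $h$ is active and that all causes not under $h$ have value 1. We claim that
$$P(e\ge e^k\mid c)=A_h+B_hR_{h,k}(c)\tag{4}$$
for constants $A_h$ and $B_h\ne0$. For the leaf gate, $(A_\ell,B_\ell)$ is $(0,1)$ if it is direct and $(1,-1)$ if it is dual. If $h$ feeds $p$, then $r_{h,k}=1-R_{h,k}$ by (1). So (4) passes from $p$ to $h$, with
$$A_h=A_p+B_p\prod_{v\ne h}\rho_v,\qquad B_h=A_p-A_h\neq0,\tag{5}$$
where $v$ ranges over the inputs of $p$. Since $g$ has an active input besides $c_i$, part (i) follows from (4).

Next, we recover $A_h$ from the CPT. Choose two causes under different inputs of $h$. Give them values $a,b\in\{1,2\}$, with all other causes at 1. By (4), the four probabilities have the form $p_{ab}=A_h+u_au'_b$. Each of $u_a$ and $u'_b$ is an affine function, with nonzero slope, of the parameter of the chosen cause. Hence $u_1\ne u_2$ and $u'_1\ne u'_2$. It follows that
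$$A_h=\frac{p_{11}p_{22}-p_{12}p_{21}}{p_{11}+p_{22}-p_{12}-p_{21}},\tag{6}$$
where the denominator is $(u_1-u_2)(u'_1-u'_2)\ne0$. Thus every $A_h$ is a rational expression in probabilities on $\{1,2\}^n$. By (5), so is every $B_h$.

Let $g$ have $\delta$ inputs. For a gate input $v$, put $N_v=A_v$. For a cause input $v=c_j$, put $N_v=P(e\ge e^k\mid\mathbf 1_j)$. By (4) and (5), in both cases $N_v-A_g=B_g\prod_{v'\ne v}\rho_{v'}\ne0$. Multiplying over the inputs gives
$$\prod_v(N_v-A_g)-B_g\big(P(e\ge e^k\mid\mathbf 1)-A_g\big)^{\delta-1}=0 .$$
Let $H$ be the left side, written through (5) and (6), with each probability replaced by the corresponding $q_k$. The value $q_k(\mathbf 1_i)$ occurs in only one factor of the product, and the other factors are nonzero. This proves (ii). ∎

**Theorem 2** *Let $m=\eta\ge2$. Every exact MF of a generic NAT model with $n$ causes and $\tau$ entry gates has size at least*
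$$n\eta^2+(2n+\tau-2)\eta-2n .$$

*Proof.* Every cause occurs in some potential, because the CPT depends on it. Call a cause *private* if it occurs in exactly one potential and that potential contains no other cause. Let $n_s$ be the number of causes that are not private.

If the leaf gate is dual, let $n_0$ be the number of its cause inputs, and let $I$ index the private ones among them. Otherwise, put $n_0=0$ and $I=\emptyset$. We raise the transcendence degree in three steps.

[**Step 1: rescaling**] For $i\in I$, use (3) to define a linear map $X_i$ by
$$X_ir_{i,0}=r_{i,0},\qquad X_ir_{i,k}=\lambda_{i,k}r_{i,k}\quad(1\le k\le\eta).$$
If $I\neq\emptyset$, require $\prod_{i\in I}\lambda_{i,k}=1$ for each $k$. In either case, at least $(|I|-1)\eta$ of the $\lambda$'s are free.

View the potential $f_i$ of $c_i$ as a matrix with rows indexed by $c_i$, and replace it by $X_if_i$. This applies $X_i$ to the MPP as a function of $c_i$. For a dual leaf gate, the CPT is a combination of $R_{\ell,0},\dots,R_{\ell,\eta}$ by Table 2. Each of these is preserved by the maps together. So the MF is still exact.

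Next, take each potential $f$ and each configuration $b$ of its causes other than all zeros. Multiply the entries of $f$ that agree with $b$ by a number $\beta_{f,b}$. Choose the $\beta$'s and the free $\lambda$'s algebraically independent over $\mathbb Q(w)$, and call the result $w^1$. The MPP has been multiplied by a nowhere zero function of $c$, so all $q_k(c)$ are correct. In particular, all parameters $\theta$ lie in $\mathbb Q(w)\cap\mathbb Q(w^1)$.

We claim that all $\beta$'s and $\lambda$'s lie in $\mathbb Q(w,w^1)$.

- Suppose that $f$ is not the potential of a cause in $I$. Some entry of $f$ agreeing with $b$ is nonzero, since each distribution in the CPT sums to 1. So $\beta_{f,b}$ is a ratio of a new entry to an old one.
- For $i\in I$, the new potential is $D_iX_if_i$, where $D_i$ is diagonal with entries 1 and the $\beta$'s of $f_i$. The column space of $f_i$ contains the functions $P(e^j\mid c_i,\text{other causes }0)$. These span $\mathbb R^{\eta+1}$ by (3). So $f_i$ has a right inverse over $\mathbb Q(w)$, and we recover $D_iX_i$. Applying it to $r_{i,0}$ gives $D_i$. This in turn gives $X_i$ and the $\lambda_{i,k}$.

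The transcendence degree of $\mathbb Q(w^1)$ over $\mathbb Q(\theta)$ is at least that of $\mathbb Q(w,w^1)$ over $\mathbb Q(w)$. By the claim, the latter is at least the number of $\beta$'s and free $\lambda$'s.

A potential with one cause has $\eta$ of the $\beta$'s. A potential with $s\ge2$ causes has
$$(\eta+1)^s-1\ge s\eta+\binom s2\eta^2\ge2s\eta$$
of them. So we can credit $\eta$ to each private cause and $2\eta$ to each other cause. Therefore
$$\mathrm{td}(w^1)\ge n\eta^2+(n+n_s+|I|-1)\eta.\tag{7}$$

[**Step 2: moving active values toward inactivity**] Since gate types alternate, $n-n_0$ causes lie under some direct gate. For each such $c_i$, choose a cause $c_j$ under a different input of that direct gate. Treat the pairs $(i,a)$ with $3\le a\le\eta$ one at a time.

In every potential that contains $c_i$, replace the slice $f_a$ at $c_i=a$ by $(1-t)f_a+tf_0$. This changes the MPP only where $c_i=a$. With all unlisted causes at 0, let
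$$H=q_1(c_i=a,c_j=1)-q_1(c_i=a)\,q_1(c_j=1).$$
Earlier pairs have not affected these three configurations or the all-zero configuration. At $t=0$, we have $H=0$, because $c_i$ and $c_j$ meet at a direct gate. At $t=1$, the value $a$ acts as the value 0 in every potential, so $H=\theta_{j,1,1}\ne0$.

By Lemma 5, a suitable $t$ raises the transcendence degree. The step gains at least $(n-n_0)(\eta-2)$ in total. It changes only entries in which some cause has a value of 3 or more.

[**Step 3: moving the inactive value**] Consider the entry gates, other than a dual leaf gate, whose cause inputs are all private. Let $\tau'$ be their number. For each such gate $g$, choose one cause input $c_i$. Let $f_0,\dots,f_\eta$ be the rows of its potential in the original vector $w$. Treat the pairs $(g,k)$ with $1\le k\le\eta$ one at a time.

By (3), there are reals $\mu_0,\dots,\mu_\eta$ such that $\sum_a\mu_ar_{i,x}(a)$ is 1 for $x=k$ and 0 for the other $x\in\{0,\dots,\eta\}$. In particular, $\sum_a\mu_a=0$. Add $t\sum_a\mu_af_a$ to the current row $c_i=0$. This changes the MPP only where $c_i=0$.

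Consider the configuration $\mathbf 1_i$. The other potentials do not contain $c_i$, and the entries that they use here have not changed since Step 1. So the MPP at $\mathbf 1_i$ is a linear function of row 0. This function sends $f_a$ to
$$C\cdot P(e\mid c_i=a,\ \text{other causes }1),$$
where $C\neq0$ is a product of $\beta$'s that does not depend on $a$. As $\sum_a\mu_a=0$, the sum of the MPP over $e$ remains $C$. By Lemma 6(i), $q_k(\mathbf 1_i)$ changes by $tB$ with $B\ne0$, and $q_l(\mathbf 1_i)$ is unchanged for $l\ne k$.

Take $H$ from Lemma 6(ii) for $g$, $c_i$ and $k$. All its arguments are correct at $t=0$, for three reasons. Step 2 did not affect their configurations. The causes chosen for other gates are active in those configurations. Earlier pairs $(g,l)$ did not change $q_k(\mathbf 1_i)$, and $c_i$ is active in all the other configurations.

For $t\ne0$, only the argument $q_k(\mathbf 1_i)$ changes. So Lemma 5 applies, and the step gains at least $\tau'\eta$ in total.

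[**Counting**] A dual leaf gate has $n_0-|I|$ cause inputs that are not private. Every other entry gate omitted from Step 3 has at least one. Hence
$$n_s\ge(n_0-|I|)+(\tau-1-\tau').$$
Adding the gains of Steps 2 and 3 to (7), we reach an entry vector with transcendence degree at least
$$n\eta^2+(2n+\tau-2)\eta-2(n-n_0).$$
The size of the MF is at least this number. ∎

Theorems 1 and 2 combine as follows.

**Corollary 1** *Let $m=\eta\to\infty$ through splittable values, with $n/\log\eta\to\infty$. Uniformly over NAT topologies and generic parameters, the minimum size of an exact MF is*
$$n\eta^2+(2n+\tau)\eta+o(n\eta).$$

Noisy-MAX is a single dual gate (Xiang and Jin 2016, Theorem 1), so it has $\tau=1$. The factorization of Díez and Galán has $(n+1)(\eta+1)^2$ entries. By Theorem 2, for generic parameters no exact MF saves more than $(\eta+1)^2+\eta+3n$ of them, however many auxiliary variables it uses.

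## 8 Compilation into Junction Trees

The circuits in Theorem 1 may create large clusters under triangulation. We give a second MF whose JT keeps the optimal leading term. The *state space* of a JT is the sum, over its clusters, of the number of cluster configurations.

**Theorem 3** *For any $m,\eta\ge1$, let $d=\lceil\sqrt{\eta+2}\rceil$. Every NAT model has an exact MF with a JT of state space at most*
$$n(m+1)d^2+6nd^3+9nd^2+3(\eta+1)d^2 .$$
*For $m=\eta$, this is $n\eta^2+O(n\eta^{3/2}+\eta^2)$. For generic models with $m=\eta$, it is within a factor $1+o(1)$ of the smallest JT of any exact MF, as $n,\eta\to\infty$.*

*Proof.* By Table 1, in a nonzero term of the base MF, every $x_g$ in $\{1,\dots,\eta\}$ equals $x_\ell$. Store this common value once, as $k=dk_1+k_2$ with $k_1,k_2\in\{0,\dots,d-1\}$. Give each gate a variable $s_g\in\{0,z,*\}$. It stands for $x_g=k$ if $s_g=*$, and for $x_g=s_g$ otherwise.

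Table 1 becomes a $3\times3$ potential on $(s_g,s_h)$. The effect potential is $M_e(e,k)$ if $s_\ell=*$ and $1\le k\le\eta$. It is $M_e(e,s_\ell)$ if $s_\ell\ne*$ and $k=1$. Otherwise it is 0.

For a cause input $c_i$ of $g$, add variables $u_i,v_i$ for the two base-$d$ digits of $x_g$. They are fixed by 0/1 potentials on $\{u_i,k_1,s_g\}$ and $\{v_i,k_2,s_g\}$. The potential of the cause is $r_{i,du_i+v_i}(c_i)$, padded with zeros. The nonzero terms correspond one to one with those of the base MF and have the same values. So this MF is exact.

Give the leaf gate the cluster $\{e,k_1,k_2,s_\ell\}$. Give a gate $h$ that feeds $g$ the cluster $\{k_1,k_2,s_g,s_h\}$, joined to the cluster of $g$. For each cause input $c_i$ of $g$, attach the path
$$\{v_i,k_1,k_2,s_g\}-\{u_i,v_i,k_1,s_g\}-\{c_i,u_i,v_i\}$$
by its first cluster to the cluster of $g$. Every potential fits in a cluster, and the clusters containing any given variable are connected. Summing the cluster sizes gives the bound.

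Finally, multiplying the potentials within each cluster of any JT gives an exact MF whose size is the state space. Theorem 2 then gives the last claim. ∎

Theorem 3 concerns one NAT model. It does not bound the clusters created by loops in a surrounding BN.

## 9 Conclusion

We have bounded the size of exact MFs of multi-valued NAT models from above and below when all variables have $\eta$ active values. For generic models, with $\eta\to\infty$ through splittable values and $n/\log\eta\to\infty$, the bounds meet at $n\eta^2+(2n+\tau)\eta+o(n\eta)$. In that regime, an optimal MF spends about $2\eta$ entries per cause and $\eta$ per entry gate beyond the parameters themselves.

The gains of the constructions are asymptotic, and we make no claim about running time on small domains. When $\eta$ is not splittable, our bounds leave an additional gap of about $n\eta$. That case remains open, as does the second-order term for $m\ne\eta$ or $n=O(\log\eta)$.
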